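# Tight Limits of Overparameterization for the Linear Stability of Sharpness-aware Minimization in Two-layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

One explanation for why sharpness-aware minimization (SAM) gains from overparameterization is that larger models contain flatter minima. We determine how much width can contribute in this way for two-layer ReLU networks with the squared loss. We consider unnormalized SAM with per-example perturbations, and measure a width by the largest step size at which some interpolating network of that width is linearly stable. For $n$ examples, batch size $B$, any radius, and widths $Cn\le m\le cn^2$, the largest relative gain from unlimited width, over all datasets, is
$$\Theta\Big(\min\Big\{\frac{B-1}{n-B}\cdot\frac nm,\ \sqrt{\frac nm}\Big\}\Big).$$
For each large $n$, one dataset gives the lower bound for all these widths, batch sizes and radii, against all bias-free networks. At batch size one, nothing is gained beyond $3n$ neurons. In contrast, the flattest minimum can require $\Theta(n^2)$ neurons on data that $n/6$ neurons already interpolate.

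## 1 Introduction

SAM (Foret et al., 2021) is designed to prefer flat minima, and it can only choose among the minima that the model provides. Shin et al. (2023) observe across many tasks that its advantage grows with model size. They attribute this partly to a larger supply of flat solutions, and they derive conditions under which stochastic SAM is linearly stable at a minimum (their Section 4.1 and Theorem 6.3).

Their stability analysis represents overparameterization by interpolation, which either holds or fails. It therefore cannot distinguish a network that barely fits the data from one that is far wider. How far could a width-dependent version go? In particular, does additional width keep producing more stable minima, and at what rate?

We answer these questions up to absolute constants for two-layer ReLU networks, the squared loss, and unnormalized SAM with per-example perturbations.

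- **Section 3.** We bound the gain from widening beyond $m\ge Cn$ neurons on every dataset, and we construct a dataset that attains the bound up to width $cn^2$. For $B\le n/2$ the gain has order $(B-1)/m$. For the full batch, and for sharpness itself, it has order $\sqrt{n/m}$.
- **Section 4.** We explain both rates. Below the full batch, stability is governed by the Perron eigenvalue of an $n\times n$ matrix, so the first-order cost of removing neurons can be cancelled. The remaining cost is unavoidable, because a dataset can force neurons to act as the edges of a graph.
- **Section 5.** We extend the square-root bound to SAM with one perturbation per batch, and note data on which sharpness saturates early.
- **Overall.** For the single-example algorithm in the stability theorem of Shin et al., the best stability threshold stops improving at $3n$ neurons. For every larger batch it can keep improving up to quadratic width.

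## 2 Background

Fix data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,n$, with $n\ge2$ and labels not all zero. We train both layers of
$$F_\theta(x)=\sum_j a_j(w_j^\top x)_+,\qquad f_i(\theta)=\tfrac12\big(F_\theta(x_i)-y_i\big)^2 .$$
An *interpolant* is a network with $F_\theta(x_i)=y_i$ and $w_j^\top x_i\ne0$ for all $i,j$. The second condition makes the losses smooth nearby. Let $\Theta_m$ be the set of interpolants with at most $m$ neurons. We assume that $\Theta_\infty=\bigcup_m\Theta_m$ is nonempty.

At an interpolant, the Hessian of $f_i$ is $H_i=g_ig_i^\top$, where $g_i=\nabla_\theta F_\theta(x_i)$. Let $J$ have rows $g_i^\top$. The kernel $K=JJ^\top$ is a sum $\sum_jK_j$ of positive semidefinite (PSD) matrices, one per neuron:
$$(K_j)_{ii'}=\big[(w_j^\top x_i)(w_j^\top x_{i'})+a_j^2\,x_i^\top x_{i'}\big]\,\mathbb 1\{w_j^\top x_i>0,\ w_j^\top x_{i'}>0\}.$$
The *sharpness* is $\lambda_{\max}(\frac1n\sum_iH_i)=\lambda_{\max}(K)/n$, and $\lambda^\star(m)$ denotes its infimum over $\Theta_m$. The AM–GM inequality gives
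$$K_{ii}\ge2|y_i|\,\|x_i\|.\tag{1}$$

We study the update
$$\theta_{t+1}=\theta_t-\frac\eta B\sum_{i\in S_t}\nabla f_i\big(\theta_t+\rho\nabla f_i(\theta_t)\big),\tag{2}$$
where the $S_t$ are independent uniform subsets of size $B$. This is unnormalized SAM with per-example perturbations (Andriushchenko and Flammarion, 2022). It is the stochastic SAM of Shin et al. when $B=1$, and it is SGD when $\rho=0$.

**Definition 2.1** (Linear stability; Wu et al., 2018; Shin et al., 2023). Let $A_S=\frac1B\sum_{i\in S}(H_i+\rho H_i^2)$. An interpolant is *linearly stable* if the iterates $\xi_{t+1}=(I-\eta A_{S_t})\xi_t$ satisfy $\mathbb E\|\xi_t\|^2\le C\|\xi_0\|^2$ for a constant $C$ independent of $t$ and $\xi_0$. We write $\eta_{B,\rho}(\theta)$ for the largest stable step size, and set
$$\eta^\star_{B,\rho}(m)=\sup_{\theta\in\Theta_m}\eta_{B,\rho}(\theta).$$

Stability at a given minimum is well studied. Ma and Ying (2021) and Mulayoff and Michaeli (2024) characterize it exactly for SGD. Dexter et al. (2024) give bounds through data coherence, and Behdin et al. (2023) and Chang and Khanna (2025) treat variants of SAM. On the existence of flat networks, Nacson et al. (2023) approximate smooth functions by stable shallow networks, while Wen et al. (2023) and Liang et al. (2026) construct flat interpolants with one neuron per example. To our knowledge, the rate at which the best threshold at width $m$ approaches the best threshold at any width has not been determined.

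The closest analogue concerns weight decay. Jacot et al. (2022) show that $n(n+1)$ neurons per layer suffice for that objective, and give a vector-output example that needs $n^2/4$. Our example shares with theirs the use of one neuron per edge of a complete bipartite graph. With one hidden layer and scalar outputs, however, $n$ neurons suffice for the weight norm, so the quadratic width found here has a different cause.

Our upper bound builds on spectral sparsification (Batson et al., 2012) by partial coloring (Reis and Rothvoss, 2020; Pesenti and Vladu, 2023; Lau et al., 2024). Its square-root branch can also be deduced from Theorem 1.2 of Lau et al. and Lemma 4.1 below. The batch-dependent branch, the saturation at $3n$, and the lower bound need further arguments.

## 3 Key result: the gain from width is set by the batch size

Define
$$\omega=\frac{B-1}{n-B},\qquad \Gamma=\min\Big\{\omega\,\frac nm,\ \sqrt{\frac nm}\Big\},$$
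with $\omega=\infty$ when $B=n$. We first bound what overparameterization can achieve.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every dataset as in Section 2, every $1\le B\le n$, every $\rho\ge0$ and every $m\ge3600n$,*
$$\eta^\star_{B,\rho}(\infty)\le(1+C\,\Gamma)\,\eta^\star_{B,\rho}(m).$$
*Moreover, $\eta^\star_{B,\rho}(m)=\eta^\star_{B,\rho}(\infty)$ whenever $m\ge n(n+3)/2$, and also whenever $B=1$ and $m\ge3n$.*

The proof is in Appendix B. It only deletes and rescales the neurons of a given interpolant. The next theorem shows that no other way of building a narrow network improves the rate.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. For every $n\ge1/c$ there is a dataset of $n$ points, interpolated by $\lfloor n/6\rfloor$ neurons, on which*
$$\eta^\star_{B,\rho}(\infty)\ge(1+c\,\Gamma)\,\eta^\star_{B,\rho}(m)$$
*holds simultaneously for all $n\le m\le cn^2$, all $1\le B\le n$ and all $\rho\ge0$.*

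The proof is in Appendix C. Taking $B=n$ and $\rho=0$ gives a statement about the landscape alone.

**Corollary 3.3.** *For $3600n\le m\le cn^2$, the supremum of $\lambda^\star(m)/\lambda^\star(\infty)$ over datasets of size $n$ is $1+\Theta(\sqrt{n/m})$. The smallest width that guarantees $\lambda^\star(m)=\lambda^\star(\infty)$ on all such datasets is $\Theta(n^2)$.*

Thus, when $B\le n/2$, a width of $O(n+B/\epsilon)$ always comes within a factor $1+\epsilon$ of the best threshold. For the full batch and small $\epsilon$, the worst-case requirement is $\Theta(\min\{n/\epsilon^2,n^2\})$.

## 4 Understanding why the batch size controls the gain

We use three lemmas, all proved in Appendix A. They hold for PSD matrices of any size $n$, with $q$ a free parameter.

For $K=JJ^\top$ and $q\in[0,1]$, let $\Lambda_q(K)$ be the least $u\ge0$ such that
$$(1-q)\sum_i(g_i^\top Xg_i)^2+q\,\|JXJ^\top\|_F^2\le u\,\|XJ^\top\|_F^2\quad\text{for all symmetric }X.\tag{3}$$

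**Lemma 4.1.** *The value $\Lambda_q(K)$ depends only on $K$. It is monotone in the PSD order, homogeneous of degree one, and lower semicontinuous. It satisfies*
$$\Lambda_q(K)\le(1-q)\max_iK_{ii}+q\lambda_{\max}(K),\qquad \sum_iK_{ii}^2\le\Lambda_q(K)\operatorname{tr}K,\qquad \operatorname{tr}K\le n\Lambda_q(K).\tag{4}$$
*At an interpolant, with $q=\frac{B-1}{n-1}$ and $P=I+\rho\operatorname{Diag}(K)$,*
$$\eta_{B,\rho}(\theta)=2B\big/\Lambda_q(P^{1/2}KP^{1/2}).\tag{5}$$

Formula (5) is the threshold of Mulayoff and Michaeli (2024), written in terms of the kernel. For this choice of $q$ we have $\omega=q/(1-q)$. By (1), (4) and (5), $\eta^\star_{B,\rho}(\infty)$ is finite.

### 4.1 Mini-batch stability depends on a nonnegative matrix

Define
$$M(K)_{ii'}=2\int_0^\infty\big[(Ke^{-sK})_{ii'}\big]^2\,ds,\qquad \varphi_u(K)=K(uI-qK)^{-1}.$$

**Lemma 4.2.**

*(a) On PSD matrices, $M$ is continuous, monotone in the PSD order, and homogeneous of degree one. Also $\mathbf 1^\top M(K)\mathbf 1=\operatorname{tr}K$.*

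*(b) For each $K\succeq0$ there is a linear map $U:\mathbb R^n\to\mathbb R^{n\times n}$ such that $v^\top M(K')v\le\operatorname{tr}(U(v)^\top K'U(v))$ for all $v$ and all $K'\succeq0$, with equality at $K'=K$.*

*(c) If $q<1$, $u>0$ and $K\ne0$, then $\Lambda_q(K)\le u$ if and only if $uI\succ qK$ and $(1-q)M(\varphi_u(K))\preceq I$.*

The top eigenvalue of $K$ can have multiplicity of order $n$, and preserving $K$ on that eigenspace takes order $n^2$ equations. The matrix $M$, however, is entrywise nonnegative. After an arbitrarily small perturbation its top eigenvalue is simple, and $n$ equations cancel the first-order change along its eigenvector.

What remains is the curvature of $\varphi_u$, which vanishes at $B=1$ and costs $\omega n/m$ in general. A similar improvement from $\epsilon^{-2}$ to $\epsilon^{-1}$ occurs for resistance sparsifiers (Chu et al., 2018).

### 4.2 Data can force stable networks to be dense graphs

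The opposite direction rests on the following inequality.

**Lemma 4.3.** *If $K\ne0$, $0<q\le1$ and $u\ge\Lambda_q(K)$, then $uI\succeq qK$, and every symmetric $Y$ satisfies*
$$q\,\langle uI-K,Y\rangle^2\le\operatorname{tr}(uI-K)\cdot\operatorname{tr}\big(Y(uI-qK)Y\big).$$

On our dataset, a nearly optimal network spends almost all of its kernel trace on neurons that each select one left vertex and one right vertex of a bipartite graph. The weighted adjacency matrix of this graph is an off-diagonal block of their kernel.

A graph with few edges has concentrated weights, which Lemma 4.3 detects when $Y$ is its centered adjacency matrix. At $q=1$ this is an obstruction of Alon–Boppana type, as in the lower bound for graph sparsifiers of Batson et al. (2012).

## 5 Further consequences and caveats

**The square-root law extends to a shared perturbation.** Another mini-batch form of SAM uses the gradient $\nabla f_S(\theta+\rho\nabla f_S(\theta))$, where $f_S=\frac1B\sum_{i\in S}f_i$. Let $\bar\eta^\star_{B,\rho}(m)$ be its best threshold at width $m$. The two forms coincide at $B=1$.

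**Proposition 5.1.** *For every dataset, all $B$ and $\rho\ge0$, and $m\ge3600n$,*
$$\bar\eta^\star_{B,\rho}(\infty)\le\big(1+C\sqrt{n/m}\big)\,\bar\eta^\star_{B,\rho}(m)$$
*with an absolute constant $C$. For $B=n$, the dataset of Theorem 3.2 gives the reverse inequality with $c$ in place of $C$, for all $\rho\ge0$ and $n\le m\le cn^2$.*

The proof is in Appendix D.

**Sharpness saturates early when examples can be isolated.** Suppose that for each $i$ some $w$ satisfies $w^\top x_i>0>w^\top x_{i'}$ for all $i'\ne i$, as happens for linearly independent inputs. As in the memorizing construction of Wen et al. (2023), one balanced neuron per example gives a diagonal kernel with equality in (1). Hence $\lambda^\star(n)=\lambda^\star(\infty)$. A dataset for Theorem 3.2 must therefore have linearly dependent inputs.

**The lower bound is a worst-case statement.** Its inputs have widely different norms, and its networks have no biases. The upper bounds also cover hidden-layer biases, by appending a constant coordinate to the inputs. We have not optimized any constants.

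## 6 Conclusion

We have determined the worst-case rate at which width improves the best stability threshold of update (2) in two-layer ReLU networks. Beyond $3600n$ neurons the total remaining gain is a bounded factor, and its decay depends on the batch size through $\Gamma$.

**Existence and selection.** Our results concern which minima exist. They do not say which minimum training reaches or how well it generalizes, so they do not conflict with the experiments of Shin et al. They do limit, in this model, any explanation based on a lower attainable sharpness or a higher attainable stability threshold.

**Other schemes and architectures.** We leave open the exact rate for a shared perturbation when $1<B<n$. Normalized SAM and deeper networks are also outside our analysis.

## References

- M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.
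- J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
- K. Behdin et al. mSAM: Micro-batch-averaged sharpness-aware minimization. arXiv:2302.09693, 2023.
- W.-K. Chang and R. Khanna. A unified stability analysis of SAM vs SGD: Role of data coherence and emergence of simplicity bias. arXiv:2511.17378, 2025.
- T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS, 2018.
- G. Dexter et al. A precise characterization of SGD stability using loss surface geometry. arXiv:2401.12332, 2024.
- P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
- A. Jacot, E. Golikov, C. Hongler and F. Gabriel. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. arXiv:2205.15809, 2022.
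- L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.
- T. Liang, E. Singh, R. Parhi, A. Cloninger and Y.-X. Wang. Does sparse connectivity improve generalization? Convolutional networks below the edge of stability. arXiv:2603.04807, 2026.
- C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.
- R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.
- M. S. Nacson, R. Mulayoff, G. Ongie, T. Michaeli and D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. ICLR, 2023.
- L. Pesenti and A. Vladu. Discrepancy minimization via regularization. SODA, 2023.
- V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.
- S. Shin, D. Lee, M. Andriushchenko and N. Lee. Critical influence of overparameterization on sharpness-aware minimization. arXiv:2311.17539, 2023.
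- K. Wen, Z. Li and T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. NeurIPS, 2023.
- L. Wu, C. Ma and W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. NeurIPS, 2018.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

If $JJ^\top\preceq J'J'^\top$, then $J=J'T$ for some $T$ with $\|T\|\le1$. Given $X$, put $X'=TXT^\top$. Then $J'X'J'^\top=JXJ^\top$ and $\|X'J'^\top\|_F\le\|XJ^\top\|_F$. So (3) for $J'$ implies (3) for $J$, which proves both monotonicity and independence of the factorization.

Homogeneity is immediate. Lower semicontinuity follows by passing to the limit in (3) with $J=K^{1/2}$.

For the first bound in (4), use $|g_i^\top Xg_i|\le\|g_i\|\|Xg_i\|$ and $\|JXJ^\top\|_F\le\|J\|\|XJ^\top\|_F$. The second follows by taking $X=I$. The third follows from the second by Cauchy–Schwarz.

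For (5) we recall the standard argument. Let $A$ be a random PSD matrix with finitely many values, and put $\mathcal T(X)=\mathbb E[(I-\eta A)X(I-\eta A)]$. This operator is self-adjoint on symmetric matrices and preserves the PSD cone. Since $\mathbb E\|\xi_t\|^2=\operatorname{tr}\mathcal T^t(\xi_0\xi_0^\top)$, stability is equivalent to $\|\mathcal T\|\le1$.

Splitting $X$ into its positive and negative parts gives $|\langle X,\mathcal TX\rangle|\le\langle|X|,\mathcal T|X|\rangle$. Thus $\|\mathcal T\|$ is the top eigenvalue of $\mathcal T$, and stability is equivalent to
$$\eta\,\mathbb E\operatorname{tr}(AXAX)\le2\,\mathbb E\operatorname{tr}(XAX)\quad\text{for all symmetric }X.\tag{6}$$

In our setting, $H_i+\rho H_i^2=\tilde g_i\tilde g_i^\top$ with $\tilde g_i=P_{ii}^{1/2}g_i$. A batch contains a given index with probability $B/n$, and two given distinct indices with probability $qB/n$. Hence (6) is (3) for the vectors $\tilde g_i$, with $u=2B/\eta$. ∎

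### A.2 Proof of Lemma 4.2

Let $V=\operatorname{Diag}(v)$, and write matrices in an eigenbasis of $K$, with eigenvalues $\kappa_a$. Integration gives
$$v^\top M(K)v=\sum_{a,b}\frac{2\kappa_a\kappa_b}{\kappa_a+\kappa_b}V_{ab}^2,$$
where the coefficient is zero if $\kappa_a=\kappa_b=0$. This coefficient is continuous on $[0,\infty)^2$, so uniform approximation by polynomials on compact sets shows that $M$ is continuous. Taking $V=I$ gives the trace identity.

Next minimize $\operatorname{tr}(U^\top KU)=\sum_{a,b}\kappa_aU_{ab}^2$ subject to $U+U^\top=2V$. The problem separates over pairs $\{a,b\}$, and a minimizer is
$$U(v)_{ab}=\frac{2\kappa_b}{\kappa_a+\kappa_b}V_{ab},$$
with coefficient $1$ when both eigenvalues vanish. Substituting it yields
$$v^\top M(K)v=\min_{U+U^\top=2V}\operatorname{tr}(U^\top KU).$$
The constraint does not involve $K$. This proves (b) and the rest of (a).

For (c), take $U=U(v)$ and observe that
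$$\sum_iv_i\,g_i^\top Xg_i=\langle J^\top U,XJ^\top\rangle\le\big(v^\top M(K)v\big)^{1/2}\|XJ^\top\|_F .$$
Let $Y_{ab}=2V_{ab}/(\kappa_a+\kappa_b)$, or zero when both eigenvalues vanish. Then $X=J^\top YJ$ satisfies $XJ^\top=J^\top U$ and gives equality. Maximizing over unit vectors $v$ shows that $\Lambda_0(K)=\lambda_{\max}(M(K))$.

Now let $q<1$. Testing (3) on $X=ee^\top$, for a top eigenvector $e$ of $J^\top J$, shows that $u>q\lambda_{\max}(K)$ is necessary. Under this condition, put
$$T=(uI-qJ^\top J)^{1/2},\qquad \hat J=JT^{-1},\qquad \hat X=TXT.$$
Then (3) becomes $(1-q)\sum_i(\hat J\hat X\hat J^\top)_{ii}^2\le\|\hat X\hat J^\top\|_F^2$. Since $\hat J\hat J^\top=\varphi_u(K)$, this says $(1-q)\Lambda_0(\varphi_u(K))\le1$. ∎

### A.3 Proof of Lemma 4.3

For $q=1$, the test $X=ee^\top$ above gives $uI\succeq K$, and the claim is Cauchy–Schwarz.

For $q<1$, Lemma 4.2 gives $uI\succ qK$ and $(1-q)\operatorname{tr}\varphi_u(K)\le n$. Sum the identity
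$$\frac{q(u-\kappa)^2}{u-q\kappa}=(u-\kappa)+(1-q)u\Big(\frac{(1-q)\kappa}{u-q\kappa}-1\Big)$$
over the eigenvalues $\kappa$ of $K$. This gives
$$q\,\big\|(uI-qK)^{-1/2}(uI-K)\big\|_F^2\le\operatorname{tr}(uI-K).$$
Cauchy–Schwarz against $(uI-qK)^{1/2}Y$ finishes the proof. ∎

## B Proof of Theorem 3.1

Fix an interpolant with $N$ neurons, and let $q=(B-1)/(n-1)$. Multiplying $(a_j,w_j)$ by $\sqrt{s_j}$ multiplies both the output and the kernel of neuron $j$ by $s_j$. Neurons with $s_j=0$ are deleted.

Call $s\in\mathbb R^N_{\ge0}$ *admissible* if it preserves the $n$ outputs and the $n$ diagonal entries of the kernel. These are $2n$ linear equations, and they keep $P$ fixed. We therefore replace each $K_j$ by $P^{1/2}K_jP^{1/2}$ throughout this appendix and write $K(s)=\sum_js_jK_j$. By (5), we need a sparse admissible $s$ for which $\Lambda_q(K(s))$ is small.

The proof has three steps.

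1. Bound the change in $\log\Lambda_q$ to second order.
2. Use this bound to delete one sixth of the neurons.
3. Iterate, and treat exact saturation.

### Step 1. A second-order bound

Let $q<1$ and $0<\varepsilon<1/n$. For nonzero $K\succeq0$, let $\Lambda^\varepsilon(K)$ be the least $u>0$ such that
$$uI\succ qK,\qquad(1-q)M(\varphi_u(K))+\varepsilon\mathbf 1\mathbf 1^\top\preceq I.\tag{7}$$
For $0<r\le1$ we have $\varphi_{u/r}(K)\preceq r\varphi_u(K)$. Lemma 4.2 therefore gives
$$\Lambda_q\le\Lambda^\varepsilon\le\Lambda_q/(1-n\varepsilon).\tag{8}$$
Condition (7) implies $\operatorname{tr}\varphi_u(K)\le n/(1-q)$, which keeps $uI-qK$ away from singularity. So (7) is a closed condition on pairs $(K,u)$ with $u>0$. It follows that the least $u$ exists and that $\Lambda^\varepsilon$ is lower semicontinuous. It is also homogeneous of degree one.

**Lemma B.1.** *For each nonzero $K\succeq0$ there are $n$ linear functionals and matrices $Z,R\succeq0$, with $\operatorname{tr}(ZK)=1$ and $\operatorname{tr}(RK)\le\omega n$, such that*
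$$\log\Lambda^\varepsilon(K+\Delta)\le\log\Lambda^\varepsilon(K)+\operatorname{tr}(Z\Delta R\Delta)+o(\|\Delta\|^2)$$
*as $\Delta\to0$ in the common kernel of the functionals, with $K+\Delta\succeq0$. If $q=0$, then $R=0$.*

*Proof.* By scaling, assume $\Lambda^\varepsilon(K)=1$. Let $T=(I-qK)^{-1}$. Take $U$ from Lemma 4.2(b) at the matrix $\varphi_1(K)=KT$. Define a linear map $L$ on symmetric matrices by $v^\top L(X)v=\operatorname{tr}(U(v)^\top XU(v))$ for all $v$.

The matrix
$$\Sigma=(1-q)L(KT)+\varepsilon\mathbf 1\mathbf 1^\top\preceq I$$
has positive entries, because $L(KT)=M(KT)$. By Perron–Frobenius, its top eigenvalue is simple and has a positive unit eigenvector, which we now call $v$. Set
$$b=v^\top L(TKT)v,\qquad Z=TU(v)U(v)^\top T/b,\qquad R=qT.$$
Here $b\ge v^\top M(KT)v>0$, since $TKT\succeq KT$. We have $\operatorname{tr}(ZK)=1$ and $\operatorname{tr}(RK)=q\operatorname{tr}\varphi_1(K)\le\omega n$. The $n$ functionals are the coordinates of $L(T\Delta T)v$.

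Fix $\zeta>0$, and put $\sigma=\operatorname{tr}(Z\Delta R\Delta)+\zeta\|\Delta\|^2$ and $K'=(1-\sigma)(K+\Delta)$. The resolvent expansion gives
$$\varphi_1(K')=KT+T\Delta T+T(\Delta R\Delta-\sigma K)T+O(\|\Delta\|^3).$$
Let $E=(1-q)L(\varphi_1(K')-KT)$. Since $L(T\Delta T)v=0$,
$$\|Ev\|=O(\|\Delta\|^2),\qquad v^\top Ev=-(1-q)b\zeta\|\Delta\|^2+O(\|\Delta\|^3).$$
For a simple top eigenvalue, $\lambda_{\max}(\Sigma+E)\le\lambda_{\max}(\Sigma)+v^\top Ev+O(\|Ev\|^2)$ as $E\to0$. Hence $\Sigma+E\preceq I$ for small $\Delta$.

Since $M(\varphi_1(K'))\preceq L(\varphi_1(K'))$, condition (7) holds for $K'$ with $u=1$. Thus $\Lambda^\varepsilon(K+\Delta)\le1/(1-\sigma)$. As $\zeta$ was arbitrary, the lemma follows. ∎

### Step 2. Deleting one sixth of the neurons

**Lemma B.2.** *Let $N\ge3600n$ and $K=K(\mathbf 1)$. There is an admissible $s$ with at most $5N/6$ nonzero entries such that*
$$\big(1-30\sqrt{n/N}\big)K\preceq K(s)\preceq\big(1+30\sqrt{n/N}\big)K\tag{9}$$
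*and, if $q<1$, $\Lambda_q(K(s))\le e^{400\omega n/N}\Lambda_q(K)$.*

*Proof.* The barriers $\Phi_\pm$ and the trace estimate (10) below come from the partial coloring method (Reis and Rothvoss, 2020; Pesenti and Vladu, 2023; Lau et al., 2024). We combine them with Lemma B.1 in one minimization.

*The objective.* Put $A_j=K^{\dagger/2}K_jK^{\dagger/2}$, where $\dagger$ denotes the pseudoinverse. Then $A_j\succeq0$ and $\sum_jA_j\preceq I$. Write $A(h)=\sum_jh_jA_j$. With $\gamma=25/N$, define
$$\Phi_\pm(s)=\min_{u>\lambda_{\max}(\pm A(s-\mathbf 1))}\Big[u+\gamma\operatorname{tr}\big(uI\mp A(s-\mathbf 1)\big)^{-1}\Big].$$
These functions are finite and convex, hence continuous. They dominate $\lambda_{\max}(\pm A(s-\mathbf 1))$, and $\Phi_\pm(\mathbf 1)=10\sqrt{n/N}$. Set
$$\Psi_\pm(s)=\frac{\Phi_\pm(s)-\Phi_\pm(\mathbf 1)}{20\sqrt{n/N}},\qquad \Psi_0(s)=\frac{\log\Lambda^\varepsilon(K(s))-\log\Lambda^\varepsilon(K)}{400\,\omega n/N+\varepsilon},$$
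omitting $\Psi_0$ if $q=1$. Let $s$ minimize the lower semicontinuous function
$$\Psi(s)=\max\{\Psi_+(s),\Psi_-(s),\Psi_0(s)\}-\|s-\mathbf 1\|^2/N$$
over the compact set of admissible $s\in[0,2]^N$ with $\sum_js_j=N$.

Since $\Psi(s)\le\Psi(\mathbf 1)=0$, each of $\Psi_+(s)$, $\Psi_-(s)$ and $\Psi_0(s)$ is at most $1$. This gives (9), and in particular $K\preceq2K(s)$.

*Few directions have large curvature.* For PSD matrices $Z,R,X_1,\dots,X_N$, consider the PSD quadratic form $Q(h)=\operatorname{tr}(ZX(h)RX(h))$, where $X(h)=\sum_jh_jX_j$. From $X_jRX_j\preceq\operatorname{tr}(RX_j)X_j$ we get $Q_{jj}\le\operatorname{tr}(ZX_j)\operatorname{tr}(RX_j)$. Therefore
$$(\operatorname{tr}Q^{1/2})^2\le\Big(\sum_j\sqrt{Q_{jj}}\Big)^2\le\operatorname{tr}(ZX(\mathbf 1))\,\operatorname{tr}(RX(\mathbf 1)).\tag{10}$$

We claim that each $\Psi_\bullet$ satisfies
$$\Psi_\bullet(s+h)\le\Psi_\bullet(s)+Q_\bullet(h)+o(\|h\|^2),\qquad(\operatorname{tr}Q_\bullet^{1/2})^2\le N/100,\tag{11}$$
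for some PSD form $Q_\bullet$, whenever $s+h\ge0$ and $h$ obeys certain homogeneous linear equations. There is one equation for each of $\Psi_\pm$, and there are $n$ for $\Psi_0$.

For $\Psi_\pm$, keep the minimizing $u$ fixed and let $R=(uI\mp A(s-\mathbf 1))^{-1}$. Optimality of $u$ gives $\gamma\operatorname{tr}R^2=1$, so $\operatorname{tr}R\le\sqrt{nN}/5$. On the hyperplane $\operatorname{tr}(R^2A(h))=0$, the increase of $\Phi_\pm$ is at most $\gamma\operatorname{tr}(R^2A(h)RA(h))+O(\|h\|^3)$. Now (10), with $Z=\gamma R^2$ and $X_j=A_j$, gives (11).

For $\Psi_0$, apply Lemma B.1 at $K(s)$. Since $K\preceq2K(s)$, we have $\operatorname{tr}(ZK)\operatorname{tr}(RK)\le4\omega n$. Now (10), with $X_j=K_j$, gives (11).

By (11), each $Q_\bullet$ has at most $N/10$ eigenvalues that are at least $1/N$.

*Most coordinates lie on the boundary.* Suppose more than $N/3$ coordinates of $s$ lie in $(0,2)$. Since $3N/10+(2n+1)+(n+2)\le N/3$, there is a unit vector $h$ supported on these coordinates such that:

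- $h$ preserves the $2n+1$ linear constraints on $s$;
- $h$ satisfies the $n+2$ equations required for (11);
- $Q_\bullet(h)<1/N$ for each of the forms.

Choose its sign so that $\langle s-\mathbf 1,h\rangle\ge0$. Then $s+th$ is feasible and $\Psi(s+th)<\Psi(s)$ for small $t>0$, a contradiction.

So at most $N/3$ coordinates lie in $(0,2)$. At most $N/2$ equal $2$, because $\sum_js_j=N$. Hence at least $N/6$ vanish.

Finally, if $q<1$, let $\varepsilon\to0$ along a sequence on which $s$ converges and has a fixed zero set. The bound on $\Lambda_q$ follows from $\Psi_0(s)\le1$, (8), and lower semicontinuity. ∎

### Step 3. Iteration and exact saturation

Apply Lemma B.2 repeatedly while the width exceeds $m$. The widths $N_t$ at which it is applied decrease geometrically, so
$$\sum_tN_t^{-1}\le6/m,\qquad\sum_tN_t^{-1/2}\le12/\sqrt m.$$
By the two conclusions of the lemma and monotonicity, $\Lambda_q$ grows by a factor of at most
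$$\exp\min\big\{2400\,\omega n/m,\ 360\sqrt{n/m}\big\}\le1+C\Gamma,$$
where we used $\Gamma\le1/60$. Taking the supremum over the initial interpolant proves the inequality of the theorem. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, the final kernel $K'$ also satisfies
$$e^{-720\sqrt{n/m}}\,K\preceq K'\preceq e^{720\sqrt{n/m}}\,K.\tag{12}$$

The outputs and the whole kernel are preserved by $n+n(n+1)/2$ linear equations in $s\ge0$. Carathéodory's theorem for cones gives a solution with at most $n(n+3)/2$ nonzero entries. This proves the first saturation claim.

For $B=1$ we have $q=0$. Discard the neurons with $K_j=0$, which have zero output. The admissible set is then compact, because $\operatorname{tr}K(s)$ is fixed. Minimize $\log\Lambda^\varepsilon(K(s))-\varepsilon\|s\|^2$ over it.

If the minimizer had more than $3n$ nonzero entries, some nonzero $h$ on its support would preserve admissibility and satisfy the $n$ equations of Lemma B.1. Choose its sign so that $\langle s,h\rangle\ge0$. Since $R=0$, a small step along $h$ would decrease the objective. So the minimizer has at most $3n$ nonzero entries.

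Any limit point as $\varepsilon\to0$ is admissible, has at most $3n$ nonzero entries, and satisfies $\Lambda_0(K(s))\le\Lambda_0(K(\mathbf 1))$. ∎

## C Proof of Theorem 3.2

There is nothing to prove when $B=1$, so let $q=(B-1)/(n-1)>0$. The proof has four steps.

1. Construct the data together with a wide interpolant.
2. Show that a nearly optimal narrow interpolant consists mostly of graph edges.
3. Apply Lemma 4.3 to the resulting graph.
4. Compare the two thresholds.

### Step 1. The dataset

Let $k=\lfloor n/6\rfloor$. We take $c$ small enough that $k\ge5$, so that $n\le7k$. Put
$$\Pi=I_k-\tfrac1k\mathbf 1\mathbf 1^\top,\qquad G=\tfrac k{k-1}(\Pi\oplus\Pi).$$
The matrix $G$ has unit diagonal. For $0<\delta<1/2$ and $i=1,\dots,2k$, let $p_i=(G^{1/2}e_i,\delta)\in\mathbb R^{2k+1}$. Let
$$p_0=(0,k\delta)=\sum_{i=1}^kp_i=\sum_{i=k+1}^{2k}p_i.$$
For each $i=1,\dots,2k$, the dataset contains three inputs:

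- the *probe* $p_i$;
- the *guard* $-\delta^{-3}p_i$;
- the *selector* $\delta\,(p_i-(1-\delta)p_0)$.

We repeat one guard as needed to reach $n$ inputs.

Describe a neuron by its output weight $a$ and its probe preactivations $z_i=w^\top p_i$. The two halves of $z\in\mathbb R^{2k}$ have the same sum $t=w^\top p_0$, and every vector with this property occurs. The preactivation at selector $i$ is $\delta(z_i-(1-\delta)t)$.

The labels are the outputs of a network $\theta^\circ$ that has one neuron for each pair $i\le k<i'$, with
$$a=1/k,\qquad z=k^{-1/2}\big[(1-\delta^2)(e_i+e_{i'})+\delta^2\mathbf 1/k\big].$$
This neuron is active on every probe, on no guard, and on exactly the selectors $i$ and $i'$. None of its preactivations vanishes, so $\theta^\circ$ is an interpolant. Each selector has label at least $\delta^2(1-\delta)/\sqrt k$.

Keeping only the $k$ pairs $(i,i+k)$ and setting $a=1$ gives the same outputs. Thus $k$ neurons suffice to interpolate.

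To treat all radii together, let $\tau=2\rho/(1+2\rho)\in[0,1)$. For an interpolant $\theta$ with kernel $K$, define
$$\bar P=\frac P{1+2\rho}=(1-\tau)I+\frac\tau2\operatorname{Diag}(K),\qquad\ell(\theta)=\Lambda_q(\bar P^{1/2}K\bar P^{1/2}).$$
By (5), $\eta_{B,\rho}(\theta)=2B/((1+2\rho)\ell(\theta))$.

As $\delta\to0$, the kernel of $\theta^\circ$ tends to zero outside the probe block. On that block it tends to
$$\begin{pmatrix}I&\mathbf 1\mathbf 1^\top/k\\ \mathbf 1\mathbf 1^\top/k&I\end{pmatrix}+G,$$
which has diagonal $2$ and top eigenvalue $2+1/(k-1)$. In particular $\bar P\to I$ on the probes, uniformly in $\rho$. By (4), for all small $\delta$ and all $\rho$,
$$\ell(\theta^\circ)\le2+2q/k.\tag{13}$$

Steps 2 and 3 prove the following counterpart.

**Lemma C.1.** *There is an absolute constant $c_1\in(0,1/100]$ such that the following holds for each $B\ge2$ and $n\le m\le10^{-6}k^2$. For all sufficiently small $\delta$, every $\theta\in\Theta_m$ and every $\rho\ge0$ satisfy $\ell(\theta)>2+2c_1\Gamma$.*

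### Step 2. Narrow interpolants reduce to graphs

Write $\epsilon=c_1\Gamma\le1/100$ and $u=2+2\epsilon$. Suppose the lemma fails. Then there are a sequence $\delta\to0$, radii, and interpolants in $\Theta_m$ with $\ell\le u$. The integers $n$, $m$ and $B$ stay fixed along this sequence.

Let $\psi(\kappa)=\kappa(1-\tau+\tau\kappa/2)$. This function is increasing and convex on $[0,\infty)$. It satisfies $\psi(\kappa)\ge\kappa$ for $\kappa\ge2$, and $\psi(2-x)\ge2-2x$ for $0\le x\le2$. By (4), $\sum_i\psi(K_{ii})\le3n$, so every $K_{ii}\le3n$.

Call a neuron *good* if it is active on no guard. Any other neuron has $|a|\le\sqrt{3n}\,\delta^3$, and all its activations are at most $\sqrt{3n}$. Together, these other neurons contribute at most $3nm\delta^3=o(\delta^2)$ to each output.

A good neuron has $z>0$ entrywise, so $|a|$ and all $z_i$ are at most $\sqrt{3n}$. It is active on at most one selector in each half, with activation at most $\delta^2t$. Let $\nu\in\{0,1,2\}$ be the number of selectors on which it is active.

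Pass to a subsequence on which the width and all activation patterns are constant, and on which $\tau$, $\bar P$ and the pairs $(a_j,z_j)$ of the good neurons converge. From now on these symbols denote their limits, and $\bar P$ is restricted to the probes.

If a good neuron is active on selector $i$, the corresponding half of its limit $z$ equals $te_i$. Summing the $2k$ selector equations, dividing by $\delta^2$, and taking the limit gives
$$\sum_{j\text{ good}}\nu_j|a_j|t_j\ge2\sqrt k.\tag{14}$$

The kernel of a good neuron tends to $z_jz_j^\top+a_j^2G$ on the probes and to zero elsewhere. Let $K'$ be the sum of these $2k\times2k$ limits over any set of good neurons. Zero rows do not affect (3), so monotonicity and lower semicontinuity give
$$\Lambda_q(\bar P^{1/2}K'\bar P^{1/2})\le u,\qquad\bar P_{ii}\ge1-\tau+\tau K'_{ii}/2.\tag{15}$$
By Jensen's inequality and (4),
$$\psi\Big(\frac{\operatorname{tr}K'}{2k}\Big)\le\frac{\operatorname{tr}(\bar PK')}{2k}\le u.\tag{16}$$

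The normalized trace of good neuron $j$ is
$$\pi_j=\frac{\|z_j\|^2}{2k}+a_j^2\ \ge\ \frac{\nu_jt_j^2}{2k}+a_j^2\ \ge\ |a_j|t_j\sqrt{2\nu_j/k}.$$
Applied to all good neurons, (16) gives $\sum_j\pi_j\le u$.

Call a good neuron an *edge* if $\nu_j=2$, and put
$$\alpha=\sum_{\text{edges}}a_j^2,\qquad\beta=\frac1k\sum_{\text{edges}}t_j^2.$$
The edges have total normalized trace $\alpha+\beta$. In (14), apply Cauchy–Schwarz to the edges and the bound on $\pi_j$ to the other good neurons. This gives
$$2\le2\sqrt{\alpha\beta}+\frac{u-\alpha-\beta}{\sqrt2}.$$
Since $\alpha+\beta\ge2\sqrt{\alpha\beta}$, it follows that
$$2-5\epsilon\le2\sqrt{\alpha\beta}\le\alpha+\beta\le2+2\epsilon.\tag{17}$$
As $\epsilon\le1/100$, both $\alpha$ and $\beta$ lie in $[1/2,2]$.

The kernel of the edges is
$$K_E=\operatorname{Diag}(r)+\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}+\alpha G.$$
Here $W$ is a nonnegative $k\times k$ matrix with at most $m$ nonzero entries and total sum $k\beta$. The vector $r\in\mathbb R^{2k}$ lists its row and column sums.

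By (15) and $\alpha\ge1/2$, we have $\bar P\succeq I/4$. Set $\bar K=\bar P^{1/2}K_E\bar P^{1/2}$, so that $\Lambda_q(\bar K)\le u$. From (16), (17) and (4),
$$\operatorname{tr}(uI-\bar K)\le2k\big(u-\psi(2-5\epsilon)\big)\le24k\epsilon,\tag{18}$$
$$\sum_ir_i^2\le16\sum_i\bar K_{ii}^2\le32ku^2\le288k.\tag{19}$$

### Step 3. A sparse graph contradicts Lemma 4.3

Regard the support of $W$ as a bipartite graph, and let $D=10^4m/k\le k/100$. At most $2k/10^4$ vertices have more than $D$ neighbours. By (19) and Cauchy–Schwarz, the edges meeting these vertices have total weight at most $0.24k$.

Let $E_0$ be the $k\times k$ zero–one matrix of the remaining edges. Then $\langle W,E_0\rangle\ge k/4$, and each row and column of $E_0$ has at most $D$ ones.

Center it by setting $E=\Pi E_0\Pi$. Entrywise, $E\ge E_0-2D/k$, so
$$\langle W,E\rangle\ge k/4-2D\beta\ge k/8.$$
Each row of $E$ is a projection of the difference between a row of $E_0$ and the average row. It therefore has norm at most $2\sqrt D$, and the same holds for the columns.

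Define
$$\hat E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad Y=\bar P^{-1/2}\hat E\bar P^{-1/2}.$$
Then
$$|\langle uI-\bar K,Y\rangle|=2\langle W,E\rangle\ge k/4.\tag{20}$$

For the other side of Lemma 4.3, let
$$X=u\bar P^{-1}-qK_E=\bar P^{-1/2}(uI-q\bar K)\bar P^{-1/2}\succeq0.$$
The matrix $\hat E^2$ is block diagonal, its diagonal entries lie in $[0,4D]$, and $G\hat E=\frac k{k-1}\hat E$. Consequently,
$$\operatorname{tr}(X\hat E^2)=\sum_i\Big(\frac u{\bar P_{ii}}-qr_i-\frac{q\alpha k}{k-1}\Big)(\hat E^2)_{ii}\le\sum_iX_{ii}(\hat E^2)_{ii}\le4D\operatorname{tr}X.$$
Using $\bar P^{-1}\preceq4I$ twice gives
$$\operatorname{tr}\big(Y(uI-q\bar K)Y\big)=\operatorname{tr}(\bar P^{-1}\hat EX\hat E)\le64D\operatorname{tr}(uI-q\bar K).\tag{21}$$
By (18),
$$\operatorname{tr}(uI-q\bar K)=2k(1-q)u+q\operatorname{tr}(uI-\bar K)\le24k(1-q+q\epsilon).$$

Insert this bound, (18), (20) and (21) into Lemma 4.3 for $\bar K$:
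$$qk^2/16\le24k\epsilon\cdot64D\cdot24k\,(1-q+q\epsilon).$$
Since $D=10^4m/k$ and $n\le7k$, there is an absolute constant $C_1$, independent of $c_1$, such that
$$qn/m\le C_1\big((1-q)\epsilon+q\epsilon^2\big).$$
The definition of $\Gamma$ gives $(1-q)\Gamma\le qn/m$ and $\Gamma^2\le n/m$. So the right side is at most $C_1(c_1+c_1^2)\,qn/m$. This is a contradiction once $c_1$ is small enough, which proves Lemma C.1.

### Step 4. Comparing the thresholds

Take $c\le10^{-6}/49$, so that $m\le cn^2$ implies $m\le10^{-6}k^2$. For fixed $n$ there are finitely many pairs $(m,B)$ in the range of the theorem. Hence one choice of $\delta$ makes (13) and Lemma C.1 hold for all of them and for all $\rho$.

Since $m\ge n$, we have $\Gamma\ge qn/m$. Therefore $q/k\le7q/n\le7c\,\Gamma$, and
$$\frac{\eta^\star_{B,\rho}(\infty)}{\eta^\star_{B,\rho}(m)}\ge\frac{2+2c_1\Gamma}{2+2q/k}\ge\frac{1+c_1\Gamma}{1+7c\,\Gamma}\ge1+c\,\Gamma.$$
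The last inequality holds when $c\le c_1/15$, because $\Gamma\le1$. ∎

## D Proof of Proposition 5.1

Let $I_S$ be the coordinate projection onto $S$. With a shared perturbation, the linearized update has matrix
$$A_S=J^\top N_SJ,\qquad N_S=\frac1BI_S+\frac\rho{B^2}I_SKI_S.$$
Given an interpolant, Appendix B with $\rho=0$ provides one of width at most $m$ whose kernel $K'$ satisfies (12). We use primes for this network and put $\gamma=720\sqrt{n/m}$. Then $e^{-\gamma}N_S\preceq N_S'\preceq e^\gamma N_S$, and $J'=JT$ for some $T$ with $\|T\|^2\le e^\gamma$.

For symmetric $X'$, let $X=TX'T^\top$ and $Y=J'X'J'^\top=JXJ^\top$. We have
$$\operatorname{tr}(A_S'X'A_S'X')=\operatorname{tr}(N_S'YN_S'Y)\le e^{2\gamma}\operatorname{tr}(A_SXA_SX),$$
$$\operatorname{tr}(XA_SX)=\|N_S^{1/2}J'X'T^\top\|_F^2\le e^{2\gamma}\operatorname{tr}(X'A_S'X').$$
By (6), if the original network is stable at step size $\eta$, then the narrow one is stable at $e^{-4\gamma}\eta$. Since $\gamma\le12$, this proves the upper bound.

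For $B=n$, an interpolant of sharpness $\lambda$ has threshold $2/(\lambda(1+\rho\lambda))$. The ratio of the best thresholds is therefore at least $\lambda^\star(m)/\lambda^\star(\infty)$. Theorem 3.2, with $B=n$ and $\rho=0$, bounds this ratio below by $1+c\sqrt{n/m}$. ∎
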